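# Tight Hardness of Exploiting Line Losses in Multi-Period AC Optimal Power Flow on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Wu, Wang and Zhao showed that electric vehicle (EV) planning with AC power flow on a radial feeder reduces to a second order cone program (SOCP) under conditions on cost, reverse flow and voltage rise. Together these conditions ensure that line losses never help. When one fails, an SOCP can still be used by ignoring the helpful losses. This paper proves that this remedy is optimal in the worst case, unless P = NP, when the horizon and the EV availability sets are part of the input. For unity power factor loads, nonpositive prices and a voltage floor β ∈ (1/2, 1) p.u., the SOCP earns at least β times the optimal revenue, and any larger constant ratio is NP-hard. If the flow condition fails on one line, or the voltage condition at one node, it is NP-hard to distinguish infeasible instances from instances that need only a fraction θ of their losses, for every fixed θ > 0. The same gaps hold unconditionally for moment relaxations of order linear in the horizon. Each lower bound uses one resistive feeder of depth three, which depends on the chosen constants but not on the horizon.**

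***Index Terms*—AC optimal power flow, convex relaxation, electric vehicle, hardness of approximation, moment hierarchy, negative prices, radial network.**

## NOMENCLATURE

*Sets*

- $\mathcal D_i$: Nodes strictly downstream of node $i$.
- $\mathcal T$, $\mathcal T_k$: The $T$ periods, and those in which EV $k$ is available.

*Parameters*

- $b_{it}$, $c_t$: Fixed complex consumption, and energy price.
- $d_k$, $\bar e_k$: Energy demand and power limit of EV $k$.
- $z_i=r_i+\mathrm jx_i$: Impedance of line $i$, with conjugate $z_i^*$.
- $\bar\ell_i,\bar S_i,\underline v_i,\bar v_i$: Limits on squared current, apparent power and squared voltage.

*Variables*

- $e_{kt}$, $s_{it}$: Charging power, and nodal injection.
- $\ell_i$, $S_i$, $v_i$: Squared current, flow towards the root, and squared voltage.
- $p_0$: Active power imported at the root.

## I. INTRODUCTION

Optimal power flow (OPF) with AC network equations is nonconvex. On radial networks it is commonly relaxed to an SOCP [1], [2]. The relaxation can dissipate more power than the physical lines do, so it may be inexact when extra losses are useful.

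A sufficient condition for exactness without line limits was given in [3]. Huang, Wu, Wang and Zhao [4] included current and capacity limits and treated multi-period EV planning. They require a non-decreasing cost of imported power and a two-part condition, C1, on the lossless flows and voltages. A multistage stochastic version is studied in [5]. Negative prices, export congestion and overvoltage each violate one of these three requirements.

One way to proceed in such cases is to impose the limits as though the helpful losses were zero. This is done for voltages in [3] and for line limits in [6], whose conditions were recently improved in [7]. Related convex restrictions appear in [8]. Another way is to use moment relaxations, whose low orders solve many test problems, though not all [9], [10]. It is natural to ask what share of the ignored losses an efficient method can be guaranteed to recover.

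The known lower bounds do not settle this. Feasibility on trees is weakly NP-hard [11], but the single-period problem has an approximation scheme if small constraint violations are allowed [12]. The strong NP-hardness in [13] concerns general networks, and the inapproximability in [14] concerns discrete demands.

This paper shows that the guaranteed share is zero for the continuous EV model of [4], with unbounded horizon and arbitrary availability sets, unless P = NP. Its contributions are as follows. (a) For unity power factor loads and nonpositive prices, the best constant approximation ratio equals the voltage floor $\beta\in(1/2,1)$. (b) If either part of C1 fails at a single place, solutions that rely on none of their losses are described by an SOCP, whereas allowing reliance on any fixed positive fraction is NP-hard. (c) Moment relaxations of order proportional to $T$ do not close these gaps. The lower bounds hold on fixed feeders. They are the new part of the paper, since the matching SOCP is a variant of [6].

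Section II gives the model and the SOCP. Section III proves the hardness results, and Section IV treats moment relaxations. Section V discusses the assumptions, and Section VI concludes.

## II. CONVEX RESTRICTION OF AC OPF FOR EV PLANNING

### A. Model and Exactness Conditions

The network is a tree with root $0$ and further nodes $1,\dots,n$. Line $i$ joins node $i$ to its parent $\pi(i)$. Assume $r_i,x_i\ge0$, $v_0=1$ and $0<\underline v_i<1<\bar v_i$. A *feeder* consists of the tree, its impedances and its limits.

Each EV is attached to one node. A *schedule* $e$ has $e_{kt}=0$ outside $\mathcal T_k$ and satisfies

$$0\le e_{kt}\le\bar e_k\quad(t\in\mathcal T_k),\qquad \sum_{t\in\mathcal T_k}e_{kt}=d_k. \tag{1}$$

The injections are $s_{it}=-b_{it}-\sum_{k\text{ at }i}e_{kt}$. The index $t$ is dropped within a period. For a trial vector $\lambda\ge0$ of squared currents, define

$$S_i(\lambda)=s_i+\sum_{h\in\mathcal D_i}(s_h-z_h\lambda_h), \tag{2}$$

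$$v_i(\lambda)=v_{\pi(i)}(\lambda)+2\,\mathrm{Re}\big(z_i^*S_i(\lambda)\big)-|z_i|^2\lambda_i, \tag{3}$$

$$p_0(\lambda)=\sum_{h=1}^n(-\mathrm{Re}\,s_h+r_h\lambda_h). \tag{4}$$

These maps are affine in $(e,\lambda)$. Since $\mathrm{Re}(z_i^*z_h)\ge0$, each $v_i$ is nonincreasing in $\lambda$. Setting $\lambda=0$ gives the lossless linear model.

A *solution* is a schedule together with vectors $\ell_t$ that satisfy, in every period and for every $i$,

$$\ell_i\,v_i(\ell)=|S_i(\ell)|^2, \tag{5}$$

$$0\le\ell_i\le\bar\ell_i,\qquad |S_i(\ell)|^2\le\bar S_i^2,\qquad \underline v_i\le v_i(\ell)\le\bar v_i. \tag{6}$$

The problem of [4, Sec. IV], with its loss-inclusive objective, is

$$\textbf{OPF-EV:}\quad\text{minimize } g=\sum_{t}c_t\,p_{0t}(\ell_t)\ \text{ over all solutions.} \tag{7}$$

When all $c_t\le0$, the quantity $-g$ is called the *revenue*.

By [4], replacing "$=$" with "$\ge$" in (5) leaves the optimal value unchanged if the following hold for every schedule and period.

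**P1:** $c_t\ge0$.

**C1a:** $\mathrm{Re}(z_h^*S_i(0))\le0$ for every line $i$ and every $h\in\mathcal D_i$.

**C1b:** $v_i(0)\le\bar v_i$ for every node $i$.

Both C1a and C1b hold if all $b_{it}$ are real and nonnegative.

### B. Reliance on Losses

Let $0\le\theta\le1$. A solution is called *$\theta$-safe* if in every period there is a vector $m\ge\ell$ such that, for all $i$,

$$m_i\le\bar\ell_i,\qquad v_i(m)\ge\underline v_i,\qquad v_i(\theta\ell)\le\bar v_i, \tag{8}$$

$$|S_i(\lambda)|^2\le\min\{\bar S_i^2,\ m_iv_i(m)\}\quad\text{whenever }\theta\ell\le\lambda\le m. \tag{9}$$

Thus the limits would still be met if the losses fell to a fraction $\theta$ of their true values. The vector $m$ bounds the resulting squared currents. Every solution is 1-safe, with $m=\ell$, and the requirement becomes stronger as $\theta$ decreases.

For $\theta=0$, (8) and (9) do not involve $\ell$. This gives the program

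$$\textbf{SOCP-0:}\quad\min_{e,\;m\ge0}\ \sum_{t:\,c_t\ge0}c_tp_{0t}(m_t)+\sum_{t:\,c_t<0}c_tp_{0t}(0) \tag{10}$$

subject to (1) and to (8), (9) with $\theta=0$. Bracketing the currents between zero and an upper envelope is the idea of [6]. The use of Brouwer's theorem below follows [8].

*Proposition 1:* SOCP-0 is an SOCP with $O(n^2T)$ cones. For each feasible $(e,m)$ there is a 0-safe solution $(e,\ell)$ with $\ell\le m$ whose cost is at most the objective in (10). Conversely, the schedule of every 0-safe solution is feasible for SOCP-0. Under C1a and C1b, every solution is 0-safe with $m=\ell$.

*Proof:* Sort the nonzero $z_h$, $h\in\mathcal D_i$, by angle. They lie in one quadrant, so those on which a real linear functional is positive form an initial or final segment. Hence $\{S_i(\lambda):0\le\lambda\le m\}$ is the convex hull of the $O(n)$ points for which $\lambda=m$ on such a segment and $\lambda=0$ elsewhere. It suffices to impose (9) at these points, where it consists of second order cone constraints in $(e,m)$.

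Let $(e,m)$ be feasible. On the box $[0,m]$ one has $v_i(\lambda)\ge v_i(m)>0$. By (9), the continuous map $\lambda\mapsto(|S_i(\lambda)|^2/v_i(\lambda))_i$ sends the box into itself. A fixed point $\ell$ satisfies (5) and (6). The cost bound follows from $p_0(0)\le p_0(\ell)\le p_0(m)$. The converse is immediate from the definition.

Finally,

$$|S_i(\lambda)|^2=|S_i(0)|^2-2\sum_{h\in\mathcal D_i}\lambda_h\mathrm{Re}(z_h^*S_i(0))+\Big|\sum_{h\in\mathcal D_i}z_h\lambda_h\Big|^2$$

is nondecreasing in $\lambda\ge0$ under C1a. This gives (9) for $m=\ell$, and C1b gives the last inequality of (8). ∎

### C. Guarantee at Negative Prices

*Proposition 2:* Suppose that all $b_{it}$ are real and nonnegative, all $c_t\le0$, and all $\underline v_i\ge\beta^2$ with $\beta>0$. If OPF-EV is feasible, an optimal schedule of SOCP-0 belongs to a solution with at least $\beta$ times the optimal revenue.

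*Proof:* Take an optimal solution of OPF-EV. Equations (3) and (5) give $|S_h-z_h\ell_h|^2=\ell_hv_{\pi(h)}$. Applying the triangle inequality to $S_i=s_i+\sum_{\pi(h)=i}(S_h-z_h\ell_h)$ gives

$$\sqrt{\ell_i}\le|s_i|/\beta+\sum_{\pi(h)=i}\sqrt{\ell_h}.$$

By induction from the leaves,

$$p_0(\ell)\le\sum_{\pi(h)=0}\sqrt{\ell_h}\le\sum_i|s_i|/\beta=p_0(0)/\beta.$$

By Proposition 1 this solution is feasible for SOCP-0 with $m=\ell$. Its objective there is at most $\beta$ times its nonpositive cost. Applying Proposition 1 to an optimum of SOCP-0 completes the proof. ∎

## III. HARDNESS ANALYSIS

### A. Main Results

Fix a rational $\beta\in(1/2,1)$. The feeders below have depth three, $x_i=0<r_i$, and $\underline v_i=\beta^2$. The input consists of the periods and the EVs.

*Proposition 3:* For every $\varepsilon>0$ there is a feeder on which the following is NP-hard. Given a feasible instance with $b=0$ and all $c_t=-1$, and a number $\Gamma>0$, distinguish optimal revenue at least $\Gamma$ from optimal revenue at most $(\beta+\varepsilon)\Gamma$.

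*Proposition 4:* Let $\theta\in(0,1]$ be rational. In each of the following settings there is a feeder on which it is NP-hard to distinguish instances with a $\theta$-safe solution from instances with no solution.

(i) P1 and C1b hold, and C1a holds on all lines but one.

(ii) P1 and C1a hold, and C1b holds at all nodes but one.

Proposition 3 matches Proposition 2. For a floor of 0.95 p.u., for example, the threshold is exactly 0.95. Proposition 4 shows that the value $\theta=0$ in Proposition 1 cannot be raised to any positive constant unless P = NP.

The proofs follow four lemmas. The idea is that losses are large when charging is concentrated and negligible when it is spread out. Small EVs at remote nodes can charge only when the upstream voltage is high. Their demands therefore restrict the periods in which charging can be concentrated.

### B. Conflicting Periods

A *constraint system* has $N$ constraints, each with $K$ labels indexed by $\mathbb Z_K$. A label assigns a value to every variable of its constraint. Each constraint has at most $D$ variables, and each variable occurs in at most $D$ constraints.

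A labeling $\sigma$ chooses one label per constraint. It is *consistent at $u$* if $\sigma(u)$ agrees with every other chosen label on shared variables. The system is *satisfiable* if some labeling is consistent everywhere. It is *$\omega$-unsatisfiable* if, whenever each variable is given a list of at most $\omega$ values, at most $N/\omega^2$ constraints have a label whose values all lie in the lists.

*Lemma 1:* For every integer $\omega\ge2$ there are constants $K\ge\omega$ and $D$ for which it is NP-hard to distinguish satisfiable from $\omega$-unsatisfiable systems.

*Proof:* The PCP theorem and parallel repetition [15] give the following statement [16, Sec. 2]. There is $\gamma_0>0$ such that, for each fixed integer $f\ge1$, two cases are NP-hard to distinguish among systems with $7^f$ labels and exactly $3^f$ variables per constraint, each variable occurring in $5^f$ constraints. In the first case the system is satisfiable. In the second, every labeling and every assignment of values agree on at most a fraction $2^{-\gamma_0f}$ of the constraint–variable incidences.

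Choose $f$ with $2^{-\gamma_0f}\le\omega^{-3}$ and $7^f\ge\omega$. Suppose that a fraction $\phi$ of the constraints have a label within given lists. Choose those labels, and draw each value uniformly from its list, or arbitrarily if the list is empty. The expected agreement is at least $\phi/\omega$. In the second case this forces $\phi\le\omega^{-2}$. ∎

Let $\mathcal T=\{1,\dots,N\}\times\mathbb Z_K$, in any fixed order, so that $T=NK$. Regard $(u,j)$ as label $j$ of constraint $u$. Let $\mathcal A$ consist of the $\omega$-element subsets of $\mathcal T$ whose elements either

- all belong to one constraint, or
- assign $\omega$ different values to one common variable.

The number of members of $\mathcal A$ that meet a given member is bounded in terms of $K,D,\omega$. Greedy coloring therefore splits $\mathcal A$, in polynomial time, into $M$ possibly empty classes of pairwise disjoint sets, where $M$ depends only on $K,D,\omega$.

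*Lemma 2:* If $\sigma$ is consistent at $u$, no member of $\mathcal A$ contains both $(u,\sigma(u))$ and another pair $(u',\sigma(u'))$. If the system is $\omega$-unsatisfiable, every $H\subseteq\mathcal T$ that contains no member of $\mathcal A$ has $|H|\le N/\omega$.

*Proof:* The first claim follows from the definition of $\mathcal A$. For the second, list for each variable the values assigned to it by elements of $H$. Each list has fewer than $\omega$ values. Hence at most $N/\omega^2$ constraints have a label in $H$, and each has fewer than $\omega$ such labels. ∎

Packing constraints on small cliques were used for hardness by Chekuri and Khanna [17]. Maximizing a Euclidean norm over a general polytope is also known to be hard to approximate [18]. What is needed here is to realize such a gap through the AC equations of one fixed tree while using the whole permitted voltage drop.

### C. The Feeder and the EVs

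Put $\Delta=1-\beta$ and take an integer $\omega\ge\max\{1/\Delta,\,1/(2\beta-1)\}$. Define

$$\nu=\frac1{4K\omega},\quad \kappa=\frac{\nu^2}{8},\quad R=\frac{KM}{\kappa},\quad \Delta'=\Delta-\nu,\quad w=\delta(1-\delta),\quad y=\frac{\beta\delta}{R}. \tag{11}$$

Here $\delta=\Delta'$, except in Section V-B. The estimates in Lemmas 3 and 4 are valid for any $\delta\in[\Delta/4,\Delta']$.

The feeder has four kinds of nodes besides the root.

| Node | Parent | Line resistance |
|---|---|---|
| Node 1 | Root | $\kappa$ |
| Node 2 | Node 1 | $\kappa$ |
| *Hub* $a$, for each $a\in\mathbb Z_K$ | Node 1 | $1$ |
| $M$ *sensors* for each hub $a$ | Hub $a$ | $R$ |

The subscripts 1 and 2 always refer to the first two rows. The *default limits* are $\bar\ell_i=2$, $\bar S_i=1$, $\underline v_i=\beta^2$ and $\bar v_i=(1+\Delta)^2$.

Nodes 1 and 2 have no EVs. Their fixed injections $(s_1,s_2)$ will be $(0,0)$, $(1,0)$ or $(-1,1)$. At all other nodes $b=0$. The EVs are as follows.

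- Each hub has one EV that is always available, with power limit $w$ and demand $Nw$.
- For each hub $a$ and each $A\in\mathcal A$, one EV is placed at the sensor of $a$ indexed by the class of $A$. It is available on $A+a=\{(u,j+a):(u,j)\in A\}$, with power limit $y$ and demand $(\omega-1)y$.

At most one EV per node is available in any period. The power entering the hub lines is

$$W(\lambda)=\sum_{h\text{ hub or sensor}}(-s_h+r_h\lambda_h),\qquad\text{and}\qquad S_1(\lambda)=s_1+s_2-\kappa\lambda_2-W(\lambda). \tag{12}$$

For any nonnegative hub and sensor loads, and each of the three choices of $(s_1,s_2)$, (3) gives

$$v_i(\lambda)\le v_i(0)\le1+2\kappa\le(1+\Delta)^2. \tag{13}$$

### D. Concentrated Charging

*Lemma 3:* Consider one period with the default limits. Suppose that hub $a$ has load $\delta_a(1-\delta_a)$, where $\delta_a\ge0$ and $\sum_a\delta_a\le\delta$. Suppose that each of its sensors has load in $[0,\beta(\Delta'-\delta_a)/R]$. Then there are $\ell\le m$ that satisfy (5), (6), and (8), (9) with $\theta=0$, such that

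$$0\le W(\lambda)+\kappa\lambda_2\le1\quad\text{for }0\le\lambda\le m. \tag{14}$$

If some $\delta_a$ equals $\delta$, then also

$$W(\theta\ell)\ge w+\theta(\delta^2-\nu)\quad\text{for }0\le\theta\le1. \tag{15}$$

*Proof:* Write the load of sensor $h$ of hub $a$ as $\beta\mu_h/R$, with $0\le\mu_h\le\Delta'-\delta_a$. Set

$$m_1=m_2=2,\qquad m_a=\delta_a^2+\nu/2,\qquad m_h=(\mu_h/R)^2.$$

All entries are at most 2, and (13) gives the upper voltage limits. Let $0\le\lambda\le m$.

*Nodes 1 and 2.* A sensor contributes $(\beta\mu_h+\mu_h^2)/R\le1/R$ to $W(m)$, so all sensors together contribute at most $\kappa$. Thus $W(m)+2\kappa\le\delta+K\nu/2+3\kappa\le1$, which proves (14). It follows that $|S_1(\lambda)|,|S_2(\lambda)|\le1$. By (3), both $v_1(m)$ and $v_2(m)$ are at least

$$1-2\kappa-4\kappa^2\ge1-3\kappa\ge\beta>1/2.$$

Hence (8) and (9) hold at these nodes.

*Hubs.* Here $|S_a(\lambda)|\le\delta_a(1-\delta_a)+\kappa\le1$. By (3),

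$$v_a(m)\ge(1-\delta_a)^2-\nu/2-5\kappa\ge(1-\delta_a-\nu)^2=(\beta+\Delta'-\delta_a)^2\ge\beta^2.$$

Since $1-2\delta_a>2\nu$ and $3\nu^2/4=6\kappa$, the first of these bounds gives

$$
\begin{aligned}
m_av_a(m)&\ge\delta_a^2(1-\delta_a)^2+\tfrac\nu2\big(1-2\delta_a-\tfrac\nu2\big)-5\kappa\\
&\ge\delta_a^2(1-\delta_a)^2+\kappa\ \ge\ |S_a(\lambda)|^2.
\end{aligned}
$$

*Sensors.* Since $v_a(m)\ge(\beta+\mu_h)^2$, one has $v_h(m)=v_a(m)-2\beta\mu_h-\mu_h^2\ge\beta^2$. Therefore $|S_h|^2=\beta^2m_h\le\min\{1,m_hv_h(m)\}$.

This proves (8) and (9) with $\theta=0$. The fixed point argument of Proposition 1 supplies $\ell$.

Now let $\delta_a=\delta$. Then $S_a(\ell)\le-w$, and (3), (5) and (13) give $w^2\le\ell_a(1+2\kappa-2w-\ell_a)$. Equivalently,

$$(\delta^2-\ell_a)\big((1-\delta)^2-\ell_a\big)\le2\kappa\ell_a.$$

If $\ell_a<\delta^2-\nu$, the left side exceeds $2\nu^2=16\kappa$, while the right side is below $2\kappa$. Hence $\ell_a\ge\delta^2-\nu$, which proves (15). ∎

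Every labeling $\sigma$ defines a schedule $e^\sigma$. Call hub $a$ *active* in the $N$ periods $(u,\sigma(u)+a)$, and let its EV charge at power $w$ in exactly these periods. Each period then has one active hub. The sensor EV for $(a,A)$ charges at power $y$ throughout $A+a$ except in one period. It skips the first period of $A+a$ in which hub $a$ is active, or the first period of $A+a$ if there is no such period. Thus (1) holds for every $\sigma$.

If $\sigma$ is consistent at $u$, Lemma 2 shows that the sensors of the active hub draw nothing in each period $(u,j)$. All other sensors draw at most $y=\beta\Delta'/R$. Consequently:

**(F)** *If $\sigma$ is consistent at $u$, then Lemma 3, including (15), applies to $e^\sigma$ in every period $(u,j)$.*

### E. Forced Spreading

*Lemma 4:* If the system is $\omega$-unsatisfiable, every solution under the default limits satisfies

$$\frac1T\sum_tW_t(\ell_t)\le w+\frac4\omega. \tag{16}$$

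*Proof:* The demands are used only through the following two consequences, which are stated with slack for later use.

(D1) The load of each hub, summed over all periods, is at most $N(w+\kappa)$.

(D2) For each $(a,A)$, the load of the corresponding sensor, summed over $A+a$, is at least $(\omega-2)\beta\Delta'/R$.

Write $V_i=\sqrt{v_i}$. At a hub or sensor, $S_i$ is real and nonpositive. Put $I_i=-S_i/V_i\ge0$. Then (3) and (5) become

$$\ell_i=I_i^2,\qquad V_{\pi(i)}=V_i+r_iI_i.$$

For a sensor $h$ of hub $a$, (6) and (13) therefore give

$$\beta\le V_h\le V_a\le V_1\le1+\kappa\le2\beta.$$

The function $V\mapsto V(V_a-V)$ is nonincreasing for $V\ge\beta$. So the sensor load satisfies

$$-s_h=\frac{V_h(V_a-V_h)}R\le\frac{\beta(V_a-\beta)}R\le\frac{\beta(\Delta+\kappa-I_a)}R. \tag{17}$$

Summing (17) over $A+a$ and using (D2) gives

$$\sum_{t\in A+a}I_{at}\le\omega(\Delta+\kappa)-(\omega-2)(\Delta-\nu)\le2\Delta+\omega(\kappa+\nu)\le2.$$

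Call $(a,t)$ *heavy* if $I_{at}>2/\omega$. The heavy periods of hub $a$, shifted by $-a$, contain no member of $\mathcal A$. By Lemma 2 there are at most $KN/\omega=T/\omega$ heavy pairs in total. Each has $I_{at}\le\Delta+\kappa\le1$.

Each sensor draws $V_aI_h\le(1+\kappa)(\Delta+\kappa)/R\le1/R$ from its hub. Together with (D1), this gives

$$\sum_{a,t}|S_{at}|\le T(w+2\kappa)\le T/2.$$

Since $V_a>1/2$, it follows that $\sum_{a,t}I_{at}\le T$. Separating the heavy pairs from the others,

$$\sum_{a,t}I_{at}^2\le\frac T\omega+\frac2\omega\sum_{a,t}I_{at}\le\frac{3T}\omega.$$

Finally, $W_t=\sum_a(|S_{at}|+I_{at}^2)$ and $2\kappa\le1/\omega$, which gives (16). ∎

### F. Proofs of the Main Results

Both reductions start from Lemma 1 and run in polynomial time. The feeder does not depend on the particular constraint system.

*Proof of Proposition 3:* Take $(s_1,s_2)=(0,0)$, the default limits and $c_t=-1$.

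Every instance is feasible. To see this, let each EV charge uniformly over its available periods. The hub load $w/K$ equals $\delta_a(1-\delta_a)$ for some $0\le\delta_a\le\delta/K$. Because $K\ge\omega$, each sensor load is at most $(1-1/\omega)y\le\beta(\Delta'-\delta_a)/R$. Thus Lemma 3 applies.

In any solution $\ell_2=0$, so $W\le p_0\le W+2\kappa$. If the system is satisfiable, (F) and (15) give revenue at least

$$\Gamma=T(w+\delta^2-\nu)=T(\delta-\nu).$$

If it is $\omega$-unsatisfiable, Lemma 4 bounds the revenue by $T(w+5/\omega)$. As $\omega\to\infty$, one has $\nu\to0$ and $\delta\to\Delta$, so

$$\frac{w+5/\omega}{\delta-\nu}\longrightarrow1-\Delta=\beta. \tag{18}$$

Choose $\omega$ so that this ratio is below $\beta+\varepsilon$. ∎

*Proof of Proposition 4:* Take $c_t=1$, and require in addition that $\omega\ge96/(\theta\Delta^2)$. Put $\tau=w+\theta(\delta^2-\nu)$. Since $\delta\ge\Delta/4$,

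$$w+5/\omega\le\tau<1.$$

In each setting one default limit is tightened. By Lemma 4, any solution for an $\omega$-unsatisfiable system would then have a period with

$$W(\ell)\le\tau-1/\omega. \tag{19}$$

(i) Take $(s_1,s_2)=(1,0)$ and $\bar S_1=1-\tau$. Condition C1b holds by (13), and C1a holds on every line except line 1.

If the system is satisfiable, (F), (12), (14) and (15) give $0\le S_1(\lambda)\le1-\tau$ for $\theta\ell\le\lambda\le m$. Lemma 3 supplies all other requirements, so the solution is $\theta$-safe. If the system is $\omega$-unsatisfiable, then $\ell_2=0$ and (19) give $S_1=1-W>\bar S_1$. Hence there is no solution.

(ii) Take $(s_1,s_2)=(-1,1)$ and $\bar v_2=1+2\kappa(1-\tau)$. Here $S_i(0)\le0$ for $i\ne2$, and node 2 is a leaf. So C1a holds everywhere, and C1b holds except at node 2. From (3) and (12),

$$v_2(\lambda)-\bar v_2=2\kappa\big(\tau-W(\lambda)\big)-\kappa^2(\lambda_1+3\lambda_2).$$

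If the system is satisfiable, this is nonpositive at $\lambda=\theta\ell$ by (F) and (15), so the solution is $\theta$-safe. If it is $\omega$-unsatisfiable, (19) gives $v_2(\ell)-\bar v_2\ge2\kappa/\omega-8\kappa^2>0$. Again there is no solution. ∎

## IV. LOWER BOUND FOR MOMENT RELAXATIONS

The constraints (1), (5) and (6) are polynomial in $X=(e,\ell)$. Write them as $G\ge0$ and $E=0$. The *moment relaxation of order $q$* minimizes $\Lambda(g)$ over linear functionals $\Lambda$ on polynomials of degree at most $2q$, subject to

$$\Lambda(1)=1,\qquad\Lambda(F^2)\ge0,\qquad\Lambda(F^2G)\ge0,\qquad\Lambda(FE)=0$$

for all polynomials $F$ for which the argument has degree at most $2q$.

*Proposition 5:* For each of the three settings in Propositions 3 and 4, there are a feeder, a constant $\alpha>0$ and instances with arbitrarily large $T$ such that the following holds for every order $1\le q\le\alpha T$. In the setting of Proposition 3, the optimal revenue is at most $\beta+\varepsilon$ times the relaxed revenue. In the settings of Proposition 4, the relaxation is feasible and OPF-EV is not.

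The proof uses the theorem of Grigoriev [19] and Schoenebeck [20] in the following form. For each constant $C$ there is $\alpha_0>0$ with this property. Draw $Cn_0$ independent uniformly random equations over $\mathbb F_2$, each in three of $n_0$ variables. With probability tending to one, there is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $\alpha_0n_0$ on $\{0,1\}^{n_0}$ such that

$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[F^2]\ge0,\qquad\tilde{\mathbb E}[F\iota]=0 \tag{20}$$

within that degree bound. Here $\iota$ is the indicator that any one specified equation is violated. Transporting such a functional through a reduction is a technique of Tulsiani [21].

*Proof:* Fix $\omega$ as in Section III-F.

*The system.* Choose $B$ with $2^B\ge4\omega^5$, and put $C=8B\omega^5$. Draw $Cn_0$ independent equations $\xi_i+\xi_{i'}+\xi_{i''}=\eta$ over $\mathbb F_2^B$, with uniformly random triples and right-hand sides.

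For fixed lists of size $\omega$, an equation is solvable within the lists with probability at most $\omega^3/2^B\le1/(4\omega^2)$. By Hoeffding's inequality, more than $Cn_0/(2\omega^2)$ equations are so solvable with probability at most $\exp(-B\omega n_0)$. There are at most $2^{B\omega n_0}$ choices of lists, so with probability tending to one this happens for none of them. Shorter lists can be enlarged.

Delete every equation that contains a variable occurring more than $36C$ times. By Markov's inequality, each equation is deleted with probability at most $1/4$. With probability at least $1/2$, therefore, $N\ge Cn_0/2$ equations remain. Take the solutions of an equation as its labels. This gives an $\omega$-unsatisfiable system with $K=4^B$ and $D=36C$.

Before deletion, each of the $B$ coordinates is a random system over $\mathbb F_2$. For large $n_0$ one can thus fix an outcome in which, additionally, every coordinate has a functional satisfying (20). Let $\tilde{\mathbb E}$ be their tensor product. It satisfies (20) on all $Bn_0$ bits, because tensor products of positive semidefinite matrices are positive semidefinite.

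Build the OPF-EV instance of Section III from this system. As shown there, it has revenue at most $(\beta+\varepsilon)\Gamma$ or is infeasible, according to the setting.

*The relaxed point.* For an assignment $\xi$, label each equation by the unique solution that agrees with $\xi$ on its first two variables. Call this labeling $\sigma_\xi$, and put $e(\xi)=e^{\sigma_\xi}$. For each load vector to which Lemma 3 applies with some $\delta_a=\delta$, fix one vector $\ell$ given by that lemma. Let $\ell_t(\xi)$ be this vector when it is defined for the loads of period $t$, and zero otherwise. This defines $X(\xi)$. Set

$$\Lambda(F)=\tilde{\mathbb E}\,[F(X(\xi))].$$

The variables of period $t=(u,j)$ depend only on the labels of $u$ and of the equations that share a variable with $u$. They therefore depend on a bounded number of bits. Let $\chi_t$ be the indicator that all these equations hold. If $\chi_t=1$, then $\sigma_\xi$ is consistent at $u$. By (F) and Section III-F, all network constraints of period $t$ then hold.

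Telescoping the product that defines $\chi_t$ writes $1-\chi_t$ as a sum of violation indicators with multipliers of bounded degree. By (20), inserting a factor $\chi_t$ does not change $\tilde{\mathbb E}$. For a network equality of period $t$, $E(X)\chi_t$ vanishes identically, so $\Lambda(FE)=0$. For an inequality of period $t$, $G(X)\chi_t$ is a nonnegative function of boundedly many bits. It equals $\psi^2$ for a function $\psi$ of the same bits, so

$$\Lambda(F^2G)=\tilde{\mathbb E}\,[(F(X)\psi)^2]\ge0.$$

Also $\Lambda(1)=1$ and $\Lambda(F^2)\ge0$, and the demand equations hold for every $\xi$.

All degrees in $\xi$ used above are $O(q)$, with a constant independent of $n_0$, and $T\le KCn_0$. Hence $\Lambda$ is feasible for $q\le\alpha T$ when $\alpha$ is small enough. In the price setting, the same argument applied to $G=p_{0t}-(\delta-\nu)$ shows that the relaxed revenue is at least $\Gamma$. ∎

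## V. DISCUSSION OF THE ASSUMPTIONS

### A. Numerical Tolerances

The gaps in Propositions 3 and 4 persist if each constraint in (1), (5) and (6) may be violated by a sufficiently small constant $\gamma>0$ that depends on the feeder but not on $T$.

Indeed, the nodal loads and currents of one period lie in a bounded set of fixed dimension. By compactness, a vector that meets the load bounds, (5) and (6) within $\gamma$ is within some $\gamma'$ of a vector that meets them exactly, where $\gamma'\to0$ as $\gamma\to0$. Make this replacement in every period. For small $\gamma$, (D1) and (D2) still hold because of their slack, so the proof of Lemma 4 applies. The revenue changes by $O(\gamma'T)$.

Thus, unless P = NP, an approximation scheme with constraint tolerances such as that of [12] cannot cover OPF-EV with unbounded horizon, even on one fixed feeder.

### B. Availability of the EVs

Irregular availability can be removed if the feeder is allowed to grow.

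*Proposition 6:* Let the feeder and the fixed consumption be part of the input, and let every EV be available in every period. Then Proposition 4 remains true. Proposition 3 remains true with real $b\ge0$ and with ratio $(1+\beta)/2+\varepsilon$.

*Proof:* Take $\delta=\Delta'/2$ and $M=|\mathcal A|$, with a separate sensor for each $(a,A)$. Give this sensor a fixed load $y$ during $A+a$. Give its EV power limit $y$ and demand $(T-1)y$.

In $e^\sigma$, let this EV charge at power $y$ except in the period skipped before. Where $\sigma$ is consistent, sensors of the active hub have load $y=\beta(\Delta'-\delta)/R$. All other sensors have load at most $2y=\beta\Delta'/R$. So (F) holds.

In any schedule, the sensor's load over $A+a$ is at least $(2\omega-1)y$, which gives (D2). Feasibility in the price setting follows from Lemma 3 with uniform hub loads, when each sensor EV charges at $(1-1/\omega)y$ on $A+a$ and at $y$ elsewhere. The proofs in Section III-F now apply, and the limit in (18) becomes $1-\Delta/2=(1+\beta)/2$. ∎

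### C. Scope

These are worst-case results. The fixed feeders are very large, and their resistances differ widely. In Proposition 4(ii), the binding upper voltage limit lies only slightly above the root voltage. The results therefore do not exclude gains from modeling helpful losses on a particular practical feeder or over a short horizon. They exclude a guarantee of such gains over all feeders and horizons.

## VI. CONCLUSION

For multi-period EV planning with unbounded horizon, each of the three exactness requirements of [4] marks a sharp computational boundary. If either part of C1 is dropped at one place, an SOCP describes the solutions that rely on no losses, while reliance on any fixed positive fraction is NP-hard. With nonpositive prices, unity power factor loads and arbitrary availability, the best constant approximation ratio equals the voltage floor $\beta\in(1/2,1)$, unless P = NP. Moment relaxations up to an order linear in the horizon have the same gaps. For permanently available EVs, the best ratio is only located between $\beta$ and $(1+\beta)/2$, and its exact value is left open.
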